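# The Value of Preprocessing in Online Convex Optimization with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Online Convex Optimization (OCO) on a convex body $\mathcal K\subset\mathbb R^d$ of asphericity $\kappa$, given by a separation oracle. Mhammedi's ellipsoid algorithm has regret $\tilde O(\sqrt{dT}+d^2)$ without preprocessing $\mathcal K$. We ask how far this bound could be improved if preprocessing were free. The learner receives $S$ bits of arbitrary advice about $\mathcal K$, makes one oracle call per round, and has unlimited computation.

For $\kappa\ge4\sqrt d$ and $S\ge S_0=O(d^2\log^2(d\kappa))$, we show that the minimax regret is
$$\sqrt T+S^{-2/d}\min\{T,d\},$$
up to a factor $O(\log^2d)$, and up to constants when $S\le2^{O(d)}$. Thus $S_0$ bits remove every logarithm, including $\log\kappa$, and exponentially many further bits gain only a constant factor. For polytopes with $m\ge4d$ facets, where $m$ and $\kappa\ge4\sqrt d$ are polynomial in $d$, we prove an all-or-nothing result. Up to logarithmic factors, advice does not reduce the minimax regret until it is as long as the whole constraint matrix, at which point the oracle is unnecessary.

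## 1 Introduction

In OCO, a learner repeatedly picks a point of a convex set $\mathcal K$ and then suffers a convex loss. Projected Online Gradient Descent (OGD) [28] has optimal regret $O(\sqrt T)$, but it needs Euclidean projections. Separation-based methods [17, 6, 18] replace these by a few calls to a separation oracle. Their regret depends polynomially on the asphericity $\kappa=R/r$, where $R$ and $r$ are the radii of a ball around $\mathcal K$ and a ball inside it.

One remedy is to reshape $\mathcal K$ before the game starts. Mhammedi [19] showed that this step can be skipped: by refining an enclosing ellipsoid during play, his algorithm attains regret $\tilde O(\sqrt{dT}+d^2)$. This leaves open what is lost by skipping it. A feasible set is often reused for many loss sequences, so even very expensive preprocessing may be affordable, and its output need not be an affine map. Could a large enough summary of $\mathcal K$ make one separation call as good as one projection?

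**Contributions.** We model preprocessing as an arbitrary map from $\mathcal K$ to $S$ bits. The statements below take one call per round and $\kappa\ge4\sqrt d$.

- *A lower bound against all preprocessing.* For $S\le2^{O(d)}$, every randomized learner has worst-case regret $\Omega(\sqrt T+\min\{T,d\})$. The second term is forced by one fixed linear loss.
- *The tradeoff.* For every $S\ge S_0$, we determine the minimax regret within a factor $O(\log^2d)$, and within constants if $S\le2^{O(d)}$ (Theorem 4.1). For polynomial $\kappa$, matching the $O(\sqrt T)$ regret of OGD at all horizons takes $d^{(1/4+o(1))d}$ bits.
- *Incompressibility of polytopes.* For polytopes with $m$ facets, $4d\le m\le e^{d/16}$, regret $\Omega(\min\{T,d\}/\sqrt{\log(m/d)})$ persists until the advice has $\Omega(md)$ bits (Theorem 5.1). Up to a logarithm, this is the cost of storing the polytope.

**Limitations.** Our upper bounds count oracle calls and advice bits only. They use exact centroids and the John ellipsoid, and they do not improve the running time of [19]. The horizon is known, and the lower bounds do not cover $\kappa<4\sqrt d$.

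**Table 1:** Regret for unit radius and Lipschitz constant. Earlier methods make $\tilde O(1)$ calls per round, and the other rows allow one. Lower bounds assume $\kappa\ge4\sqrt d$.

| Result | Advice bits | Regret |
|---|---|---|
| [17, 6] | none | $O(\kappa\sqrt T)$ |
| [18] | none | $\tilde O(\sqrt{dT}+\kappa d)$ |
| [19] | none | $\tilde O(\sqrt{dT}+d^2)$ |
| Lemma 4.3 | none | $O(\sqrt T+d\log(2+\kappa/\sqrt d))$ |
| Theorem 4.1 | $S_0\le S\le2^{O(d)}$ | $\Theta(\sqrt T+\min\{T,d\})$ |
| Theorem 4.1 | any $S\ge S_0$ | $\tilde\Theta(\sqrt T+S^{-2/d}\min\{T,d\})$ |

**Related works.** Recent lower bounds for projection-free OCO [27, 1, 25] concern linear optimization oracles. Work on rounding, such as [13], studies the cost of one particular kind of preprocessing. We bound the benefit of every kind.

Our first hard family combines the hidden sign vector of Nemirovski and Yudin [20] with the disjoint caps used in entropy bounds for convex sets [5]. Its analysis is a compression argument in the style of [7]. The closest precedent for our polytope bound is the orthogonal vector game of Marsden, Sharan, Sidford and Valiant [15], which we combine with cell sampling [21, 11].

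Our algorithm mixes continuous exponential weights (see [9]) with center-of-gravity cuts. Enlarged localization sets and multiple scales have been used in contextual search and cutting-plane games [12, 8, 23]. The volume estimate behind our advice is due to Ball [2], and the inner approximation to Bronshtein and Ivanov [4].

## 2 Preliminaries

Section 2.1 defines the game with advice. Section 2.2 states the classical results used in the proofs.

### 2.1 Setup and Notation

Let $d\ge2$. We write $\mathbb B$ for the Euclidean unit ball, and $\lesssim$ for inequality up to an absolute constant.

**Assumption 2.1.** The losses $f_t$ are convex, with subgradients of norm at most $G$.

**Assumption 2.2.** The set $\mathcal K$ is closed and convex, and $c_0+r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$ for some unknown $c_0$. We put $\kappa=R/r$.

**Definition 2.1 (Separation oracle).** Given $y$, the oracle either confirms $y\in\mathcal K$ or returns $v$ with $\langle v,x\rangle<\langle v,y\rangle$ for all $x\in\mathcal K$.

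**Definition 2.2 (Learner with advice).** An $(S,q)$-learner knows $d,T,r,R,G$ and a point $c\in\mathcal K$. Before play, it receives a string in $\{0,1\}^S$. The string may be any function of $\mathcal K$, $c$, the oracle and the learner's random coins, but not of the losses. In round $t$ the learner makes at most $q$ oracle calls, where $q\ge1$. It then plays $w_t\in\mathcal K$ and observes $g_t\in\partial f_t(w_t)$.

The regret is $\sum_tf_t(w_t)-\min_{u\in\mathcal K}\sum_tf_t(u)$. Let $\mathfrak R(S,q)$ be the least worst-case expected regret of an $(S,q)$-learner, with its best advice map. The worst case is over sets, points $c$, oracles and losses. Our lower bounds use oblivious losses, and our upper bounds allow adaptive ones.

Strategies are measurable and defined on all histories. Feasibility is required only on valid instances with the correct advice.

### 2.2 Log-Concave Measures and Convex Bodies

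- **(F1)** A halfspace whose boundary contains the mean of a log-concave density has mass at most $1-1/e$ [14].
- **(F2)** If $X$ has density $p$ and $p(x)e^{\beta\|x\|^2/2}$ is log-concave, then $\mathbb Ee^{\langle h,X-\mathbb EX\rangle}\le e^{\|h\|^2/(2\beta)}$. This follows from the variance inequality of [3], applied to exponential tilts of $p$.
- **(F3)** Under a centered Gaussian measure, an intersection of origin-symmetric slabs has mass at least the product of their masses [24].
- **(F4)** For a standard Gaussian $g\in\mathbb R^n$ and $s\ge0$, we have $\Pr[\|g\|\ge\sqrt n+s]\le e^{-s^2/2}$. For closed $D$, we also have $\Pr[g\in D]\Pr[\operatorname{dist}(g,D)\ge s]\le e^{-s^2/4}$ [16].
- **(F5)** Let $b+A_0\mathbb B$ be the largest-volume ellipsoid in $\mathcal K$. Then $\mathcal K\subseteq b+dA_0\mathbb B$. There are unit vectors $e_i$ and weights $\lambda_i>0$ with $\sum\lambda_ie_ie_i^\top=I$, $\sum\lambda_ie_i=0$, and $\langle e_i,A_0^{-1}(w-b)\rangle\le1$ for $w\in\mathcal K$ [10]. The geometric Brascamp–Lieb inequality gives $\int\exp(-\sum\lambda_i|\langle e_i,x\rangle|)\,dx\le2^d$ [2].
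- **(F6)** A norm on $\mathbb R^d$ of the form $\sum_i|\langle b_i,x\rangle|$ is within a factor $5/4$ of a norm of the same form with $O(d\log d)$ terms [26].

## 3 Overview and Limitations of Previous Approaches

**Lower bounds.** The classical argument [20] hides a sign vector and reveals few of its entries per call. Just $d$ bits of advice defeat it. The game of [15] does let the player store information about a random matrix. However, it gives $\Omega(d)$ calls in total for producing a whole family of vectors near the kernel, and the family grows with the storage. We need $\Omega(d)$ calls for a single objective.

**Limitations of reparametrization.** An affine map can ensure $\kappa\le d$, but the additive term $\kappa d$ of [18] is then still $d^2$. A direct volume argument also misses our target, by two logarithms. The ratio between the inner and outer balls costs $d\log d$. Approaching the comparator closely enough for $T$ rounds costs a term logarithmic in $T$. Matching the lower bound requires removing both.

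## 4 Constructions and Guarantees

Section 4.1 describes the hard sets and the algorithm. Section 4.2 states their guarantees.

### 4.1 Overview and Design Rationale

**Hard sets.** Split a point into two parts $(z,x)$, with $z$ in a ball. In each of $S$ small caps of that ball, require $x$ to have a separate hidden sign pattern. The loss chooses the cap after the advice is fixed. A learner that enters most caps quickly would yield too short a description of the sign patterns. The caps have height about $S^{-2/d}$, which explains that factor in the regret.

**The advice.** Our algorithm uses the following summary of $\mathcal K$.

**Definition 4.1 (Sketch).** For $V\ge0$ and $\varepsilon\in(0,1]$, a $(V,\varepsilon)$-sketch consists of an invertible matrix $A$ and compact convex sets $\mathcal L,\mathcal P$ such that:

1. some translate of $A\mathbb B$ lies in $\mathcal K$;
2. $\mathcal K+\sqrt dA\mathbb B\subseteq\mathcal L$ and $\operatorname{vol}\mathcal L\le e^V\operatorname{vol}(\sqrt dA\mathbb B)$;
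3. $\mathcal P\subseteq\mathcal K\subseteq\mathcal P+2\varepsilon R\mathbb B$.

We measure volume against $\sqrt dA\mathbb B$, although only $A\mathbb B$ is known to fit inside $\mathcal K$. This is possible because, by (F3), a Gaussian near the comparator loses less mass per cut than the learner's weight function does.

**A ladder of accuracies.** Algorithm 1 keeps one weight function for each accuracy $\varepsilon_k=2^{-k}\varepsilon$. When a centroid is accepted, it plays that point and moves up a level. When all queries in a round are rejected, it reuses the last accepted point of the level below and moves down. The cuts at level $k+1$ then pay for the inaccuracy of level $k$, and the remaining costs form a convergent series.

---

**Algorithm 1** Centroid ladder (normalized to $G=R=1$).

**require:** $T$, $q$, and a $(V,\varepsilon)$-sketch with $\varepsilon>T^{-1/2}$.

1. Let $\pi$ be the density of $Y+A\xi$, where $Y$ is uniform on $\mathcal L$ and $\xi$ is an independent standard Gaussian.
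2. Put $\varepsilon_k=2^{-k}\varepsilon$, $\alpha_k=q/(30\varepsilon_k)$ and $\beta_k=\alpha_k/\varepsilon_k$. Let $k_*$ be the least $k\ge1$ with $\varepsilon_k\le T^{-1/2}$.
3. Initialize $W_k(x)=\pi(x)e^{-\beta_k\|x\|^2/2}$ for $1\le k\le k_*$. Start OGD on $\mathcal P$ with step size $2/\sqrt T$. Set $k\leftarrow1$.
4. **For** $t=1,\dots,T$:
   - Repeat at most $q$ times, stopping at the first acceptance: query the centroid $y$ of $W_k$; if the oracle returns $v$, set $W_k$ to zero on $\{x:\langle v,x-y\rangle>0\}$.
   - If $y$ was accepted, set $y_k\leftarrow y$, $j\leftarrow k$, and then $k\leftarrow\min\{k+1,k_*\}$. Otherwise set $j\leftarrow k-1$, and then $k\leftarrow\max\{k-1,1\}$.
   - If $j\ge1$, play $w_t=y_j$ and multiply $W_j(x)$ by $e^{\alpha_j\langle g_t,w_t-x\rangle}$. If $j=0$, play the OGD iterate and update it with $g_t$.

---

### 4.2 Guarantees

Write $\ell=2+(\ln S)/d$. We begin with the lower bound, proved in Appendix A.

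**Lemma 4.1 (Lower bound).** If $\kappa\ge4\sqrt d$ and $S\ge2$, then
$$\mathfrak R(S,q)\gtrsim GR\Big(\sqrt T+S^{-2/d}\min\Big\{T,\frac d{\ell q}\Big\}\Big).$$

The next two lemmas construct a sketch and analyze its use. Their proofs are in Appendices B and C.

**Lemma 4.2 (Short sketches).** There is an absolute constant $C_0\ge1$ with the following property. If $S\ge S_0:=C_0d^2\ln^2(d\kappa)$, then every $\mathcal K$ satisfying Assumption 2.2 has a $(12d,\varepsilon)$-sketch, with $\varepsilon=\min\{1,C_0S^{-2/d}\}$, that can be decoded from $c$ and $S$ bits.

**Lemma 4.3 (Regret given a sketch).** Under Assumptions 2.1 and 2.2, a deterministic learner with a $(V,\varepsilon)$-sketch and $q$ calls per round can guarantee regret at most
$$GR\Big(16\sqrt T+\frac{30\varepsilon}q\Big(V+d\ln\frac{16}\varepsilon\Big)\Big).$$

**Theorem 4.1 (Main tradeoff).** Under Assumptions 2.1 and 2.2, if $\kappa\ge4\sqrt d$ and $S\ge S_0$, then
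$$\sqrt T+S^{-2/d}\min\Big\{T,\frac d{\ell q}\Big\}\ \lesssim\ \frac{\mathfrak R(S,q)}{GR}\ \lesssim\ \sqrt T+S^{-2/d}\min\Big\{T,\frac{\ell d}q\Big\}.$$
The upper bound does not need $\kappa\ge4\sqrt d$.

*Proof.* The lower bound is Lemma 4.1. For the upper bound, take the sketch of Lemma 4.2, for which $\ln(16/\varepsilon)\lesssim\ell$. Run either the learner of Lemma 4.3 or OGD on $\mathcal P$, whichever has the better guarantee. The latter has regret at most $2GR(\sqrt T+\varepsilon T)$. ∎

**Tightness.** If $S\le2^{O(d)}$, then $\ell=O(1)$ and $\mathfrak R(S,q)=\Theta(GR(\sqrt T+\min\{T,d/q\}))$. In general the two sides differ by $O(\ell^2)$. Both additive terms are $O(1)$ once $\ell\ge2+2\ln d$, so the gap is always $O(\log^2d)$.

**No advice.** The choices $A=rI$, $\mathcal L=(R+r\sqrt d)\mathbb B$ and $\mathcal P=\{c\}$ give a sketch with $V=d\ln(1+\kappa/\sqrt d)$ and $\varepsilon=1$. This yields the fourth row of Table 1. At $\kappa=4\sqrt d$, it shows that $2^{O(d)}$ bits of advice are no better than none, up to constants.

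**Matching projected OGD.** Let $q=1$ and $4\sqrt d\le\kappa\le\mathrm{poly}(d)$. Regret $O(GR\sqrt T)$ at $T=\lceil d/\ell\rceil$ requires $S^{2/d}\gtrsim\sqrt{d/\ell}$. Since $\min\{T,\ell d\}\le\sqrt{T\ell d}$, the condition $S^{2/d}\ge\sqrt{\ell d}$ suffices at every horizon. The threshold is therefore $S=d^{(1/4+o(1))d}$.

## 5 Discussion on the Polytope Setting

The computational example of [19] is a polytope with $m$ constraints, where a separation call scans an $m\times d$ matrix. One could hope to save most of these scans by keeping a small summary of the matrix. The sets in Lemma 4.1 hide only one bit per constraint, so they do not exclude summaries of size between $m$ and $md$. Our second construction does.

The result also holds for natural oracles. A *selection oracle* returns the violated inequality of highest score, breaking ties by index. The score is a known function of the query, the index and that inequality's coefficients. Examples are the first violated inequality, the most violated one, and the first one crossed on the way from the origin to the query. The last gives the exact gauge of an infeasible query.

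**Theorem 5.1 (Polytopes).** There are absolute constants $c_*,C_*>0$ such that the following holds for $d\ge C_*$, $4d\le m\le e^{d/16}$ and $\kappa\ge4\sqrt d$. Restrict $\mathcal K$ to polytopes given by at most $m$ inequalities, and fix any selection oracle.

1. If $S\le c_*md$, every $(S,q)$-learner has worst-case expected regret
$$\Omega\bigg(GR\Big(\sqrt T+\frac{\min\{T,d/q\}}{\sqrt{\ln(m/d)}}\Big)\bigg).$$
2. If $S\ge C_*md\ln(d\kappa T)$, regret $O(GR\sqrt T)$ is attainable with no oracle calls.

The proof is in Appendix D. For polynomial $m$ and $\kappa$, Part 1 is within logarithmic factors of the bound without advice. Part 2 simply stores the polytope. We do not know whether the factor $\sqrt{\ln(m/d)}$ is necessary.

## A Hidden Caps (Proof of Lemma 4.1)

Both lower bounds use $c=0$ and convenient values of $G$ and $R$. The general case follows by scaling. Both also use the following *replay property* of selection oracles: with the advice and coins fixed, deleting inequalities that a run never receives does not change that run. Indeed, accepted queries remain accepted, and each returned inequality still has the highest score.

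**The term $\sqrt T$.** On $[-R/\sqrt d,R/\sqrt d]^d$, use linear losses with gradients $\pm G\mathbf 1/\sqrt d$ and independent uniform signs. Any learner has expected loss zero, so its expected regret is at least $GR\sqrt{T/2}$ by Khintchine's inequality. It remains to prove the second term.

**Construction.** Let $n=\lfloor d/\ell\rfloor$ and $n'=d-n$. If $n<50q$, the second term is $O(1)$ and we are done. Assume $n\ge50q$, so that $d\ge100$ and $n'-1\ge d/4$. Put
$$T_0=\min\{T,\lfloor n/(50q)\rfloor\},\qquad\eta=S^{-1/(n'-1)}.$$
Then $T_0\gtrsim\min\{T,d/(\ell q)\}$. Moreover $\eta^2\ge e^{-16}S^{-2/d}$, because
$$\frac{2\ln S}{n'-1}-\frac{2\ln S}d=\frac{2\ln S}d\cdot\frac{n+1}{n'-1}\le2\ell\cdot\frac{2d/\ell}{d/4}=16.$$

A ball of radius $\eta$ covers at most a fraction $\eta^{n'-1}=1/S$ of the unit sphere in $\mathbb R^{n'}$, by monotonicity of surface area for convex bodies. Hence there are unit vectors $\sigma_1,\dots,\sigma_S$ at pairwise distance at least $\eta$. Let $\Delta_i(z)=1-\langle\sigma_i,z\rangle$, so that $\Delta_i(\sigma_{i'})\ge\eta^2/2$ for $i\ne i'$.

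For $s\in\{\pm1\}^{S\times n}$, let $\mathcal K(s)$ consist of all $(z,x)\in\mathbb R^{n'}\times\mathbb R^n$ with $\|z\|\le1$, $\|x\|_\infty\le n^{-1/2}$, and
$$\sqrt n\,s_{ij}x_j\ge1-4\eta^{-2}\Delta_i(z)\qquad\text{for all }i,j.\tag{1}$$
The oracle checks the two norm constraints first, and then returns the first violated inequality in (1).

When $\|z\|\le1/2$, the right side of (1) is at most $-1$. Thus $d^{-1/2}\mathbb B\subseteq\mathcal K(s)\subseteq\sqrt2\,\mathbb B$, and the instance is valid. The point $(\sigma_i,s_i/\sqrt n)$ is feasible, so the 1-Lipschitz loss $\Delta_i$ has minimum zero. A feasible point with $\Delta_i(z)<\eta^2/4$ must have $\operatorname{sign}(x)=s_i$.

**Compression.** Fix the coins. Say that the learner *solves* $i$ if, when every loss is $\Delta_i$, it plays a point with loss below $\eta^2/4$ within $T_0$ rounds. Suppose it solves at least $S/2$ indices on $\mathcal K(s)$.

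Let $J$ index the inequalities (1) returned in the first $T_0$ rounds of all $S$ runs. Then $|J|\le Sn/50$. From the advice, $J$ and $s_J$, we can replay every run, identify the solved indices and recover their rows $s_i$. At most $Sn/2$ further bits specify the other rows.

There are at most $2^{(H(1/50)+1/50)Sn}\le2^{0.17Sn}$ choices of $(J,s_J)$, where $H$ is the binary entropy. So the number of such matrices $s$ is at most
$$2^{S+0.17Sn+0.5Sn}\le2^{Sn-1}.$$

For uniform $(s,i)$, the learner therefore fails to solve $i$ with probability at least $1/4$. Averaging over the coins gives a fixed pair $(s,i)$ with the same property. Every round has nonnegative regret, so the expected regret is at least $T_0\eta^2/16$. ∎

**Remark A.1.** Given the query, an answer of this oracle takes at most $2Sn+2$ values. The bound therefore also covers preprocessing that makes up to $S/\log_2(2Sd+2)$ oracle calls and stores arbitrary real numbers.

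## B Constructing the Advice (Proof of Lemma 4.2)

**The matrix.** Take $b,A_0,e_i,\lambda_i$ from (F5). The singular values of $A_0$ lie in $[r/d,R]$. Round the entries of $A_0/2$ to obtain $A$ with $\|A-A_0/2\|_{\rm op}\le r/(4d)$. This uses $O(d^2\log(d\kappa))$ bits. The matrix $\Gamma=A_0^{-1}A$ has singular values in $[1/4,3/4]$, so $b+A\mathbb B\subseteq\mathcal K$.

**The outer set.** Define $\nu(x)=\sum_i\lambda_i|\langle e_i,\Gamma x\rangle|$. Since $\sum\lambda_i=d$, (F5) gives
$$\|x\|/4\le\nu(x)\le\sqrt d\,\|x\|,\qquad\int e^{-\nu(x)}dx\le8^d.$$
For $w\in\mathcal K$, the numbers $\langle e_i,A_0^{-1}(w-b)\rangle$ are at most 1 and have $\lambda$-weighted sum zero. Their weighted absolute sum is therefore at most $2d$. Applying this to both $w$ and $c$ yields
$$\nu(A^{-1}(w-c))\le4d.\tag{2}$$

By (F6), there are $n=O(d\log d)$ vectors $b_j$ with $\frac23\nu(x)\le\sum_j|\langle b_j,x\rangle|\le\frac56\nu(x)$. Each has norm at most $\sqrt d$. Rounding each to within $1/(24n)$ gives a norm $\tilde\nu$ with $\nu/2\le\tilde\nu\le\nu$, described by $O(d^2\log^2d)$ bits.

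Set $\mathcal L=c+A\{\tilde\nu\le5d\}$. By (2), and since $\nu\le d$ on $\sqrt d\,\mathbb B$, this set contains $\mathcal K+\sqrt dA\mathbb B$. Also,
$$\operatorname{vol}\{\tilde\nu\le5d\}\le\operatorname{vol}\{\nu\le10d\}\le e^{10d}8^d\le e^{12d}\operatorname{vol}(\sqrt d\,\mathbb B),$$
where the last step uses $[-1,1]^d\subseteq\sqrt d\,\mathbb B$. For large $C_0$, the advice so far has at most $S/2$ bits.

**The inner set.** We follow [4]. Fix $\eta\in(0,1]$ and take an $\eta R$-net of the sphere of radius $2R$, with at most $2d(5/\eta)^{d-1}$ points. Project the net onto $\mathcal K$.

For a unit vector $g$, let $x$ maximize $\langle g,\cdot\rangle$ on $\mathcal K$. Choose $\rho\ge R$ so that $y=x+\rho g$ lies on the sphere. Let $y'$ be a net point within $\eta R$ of $y$, and let $x'$ be its projection. Since $\langle y'-x',x-x'\rangle\le0$,
$$\rho\langle g,x-x'\rangle\le\eta R\|x-x'\|-\|x-x'\|^2\le\eta^2R^2/4.$$
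So the convex hull of the projections is within distance $\eta^2R/4$ of every point of $\mathcal K$.

In the coordinates $A^{-1}(w-c)$, the set $\mathcal K$ contains a unit ball $\mathbb B'$ and, by (2), lies in $16d\,\mathbb B$. Replace each $x'$ by a point of $(1-\eta^2/8)x'+(\eta^2/8)\mathbb B'$ on the grid of spacing $\eta^2/(8\sqrt d)$. The new point is feasible, costs $O(d\log(d/\eta))$ bits, and has moved by at most $\eta^2R/4$ in the original coordinates.

The convex hull $\mathcal P$ of the new points satisfies Definition 4.1 with $\varepsilon=\eta^2$. It uses at most $(C_1/\eta)^d$ bits, for an absolute constant $C_1$. Take $C_0\ge4C_1^2$. If $C_0S^{-2/d}<1$, choose $\eta^2=C_0S^{-2/d}$, which costs at most $S/2$ bits. Otherwise use $\mathcal P=\{c\}$. ∎

## C Ladder Analysis (Proof of Lemma 4.3)

Normalize $G=R=1$. If $\varepsilon\le T^{-1/2}$, OGD on $\mathcal P$ has regret at most $4\sqrt T$. Otherwise run Algorithm 1. Every point it plays was accepted by the oracle or lies in $\mathcal P$.

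Let $\mathrm{Reg}_k(x)$ be the sum of $\langle g_t,w_t-x\rangle$ over the rounds with $j=k$. Among the rounds that query level $k$, let $U_k$ count those with an acceptance and $F_k$ those without.

For $k<k_*$, these counts record the crossings between levels $k$ and $k+1$, so
$$U_k\le F_{k+1}+1.\tag{3}$$
Each accepted point $y_k$ is played at most twice: once on acceptance, and once on the next descent from level $k+1$. No cut changes $W_k$ between these two plays.

**Lemma C.1.** For $1\le k\le k_*$ and $u\in\mathcal K$,
$$\mathrm{Reg}_k(u)\le\frac1{2\varepsilon_k}+\frac{30\varepsilon_k}q\Big(V+d\ln\frac4{\varepsilon_k}\Big)+6\varepsilon_kU_k-12\varepsilon_kF_k.$$

*Proof.* Write $\alpha=\alpha_k$, $\beta=\beta_k$ and $Z_*=\det(I+\beta A^\top A)^{-1/2}$. Let $n\ge qF_k$ be the number of cuts at this level, and let $Z$ be the final value of $\int W_k$.

*Upper bound on $Z$.* Gaussian integration gives $\mathbb Ee^{-\beta\|y+A\xi\|^2/2}\le Z_*$ for every $y$. Hence the initial integral is at most $Z_*$. The density $\pi$ is log-concave, so (F1) and (F2) apply to the normalized $W_k$ at all times.

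Each cut multiplies the integral by at most $1-1/e$. The plays of one accepted centroid $y$ together multiply $W_k$ by $e^{\alpha\langle h,y-x\rangle}$, with $\|h\|\le2$. Therefore
$$Z\le Z_*(1-1/e)^ne^{2\alpha^2U_k/\beta}.\tag{4}$$

*Lower bound on $Z$.* Choose $b$ with $b+A\mathbb B\subseteq\mathcal K$, and put $\bar u=(1-\varepsilon_k)u+\varepsilon_kb$. Then $\bar u+\varepsilon_kA\mathbb B\subseteq\mathcal K$. If $v_1,\dots,v_n$ are the cut normals, the point $\bar u+A\xi$ survives all cuts whenever $\xi$ belongs to
$$D=\{\xi:|\langle A^\top v_i,\xi\rangle|\le\varepsilon_k\|A^\top v_i\|\text{ for all }i\}.$$

Let $\varphi$ be the standard Gaussian density, and let $\zeta$ be uniform on $\sqrt d\,\mathbb B$. Since $\bar u+\sqrt dA\mathbb B\subseteq\mathcal L$, Jensen's inequality gives
$$|\det A|\,\pi(\bar u+A\xi)\ge e^{-V}\mathbb E\varphi(\xi-\zeta)\ge e^{-V-d/2}\varphi(\xi).$$
On the surviving points, the final weight is $\pi(x)\exp(\alpha\mathrm{Reg}_k(x)-\beta\|x\|^2/2)$. Substitute $x=\bar u+A\xi$ and integrate over $D$. Pairing $\xi$ with $-\xi$ and using $\cosh\ge1$ removes the terms linear in $\xi$. Since $\|\bar u\|\le1$, we get
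$$Z\ge e^{\alpha\mathrm{Reg}_k(\bar u)-\beta/2-V-d/2}\int_D\varphi(\xi)e^{-\beta\|A\xi\|^2/2}d\xi.\tag{5}$$

Put $\sigma=\varepsilon_k/2\le1$ and $\Sigma=(\sigma^{-2}I+\beta A^\top A)^{-1}\preceq\sigma^2I$. The last integrand is at least $(2\pi)^{-d/2}e^{-\xi^\top\Sigma^{-1}\xi/2}$. Each slab defining $D$ has $N(0,\Sigma)$-mass at least $0.95$. By (F3), the integral in (5) is thus at least
$$(\det\Sigma)^{1/2}\,0.95^n\ge\sigma^dZ_*\,0.95^n.$$

Compare with (4), using $\ln\frac{0.95}{1-1/e}\ge0.4$ and $1/2\le\ln2$:
$$\alpha\mathrm{Reg}_k(\bar u)\le\frac\beta2+V+d\ln\frac4{\varepsilon_k}+\frac{2\alpha^2U_k}\beta-0.4qF_k.$$
Finally, $\mathrm{Reg}_k(u)\le\mathrm{Reg}_k(\bar u)+4\varepsilon_kU_k$, because $\|u-\bar u\|\le2\varepsilon_k$ and the level is played at most $2U_k$ times. Substituting $\alpha$ and $\beta$ proves the lemma. ∎

**Summing over levels.** OGD is used in $F_1$ rounds, so $\mathrm{Reg}_0(u)\le2\sqrt T+4\varepsilon_1F_1$. For $k<k_*$, (3) gives
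$$6\varepsilon_kU_k\le12\varepsilon_{k+1}F_{k+1}+6\varepsilon_k.$$
All positive multiples of the $F_k$ are therefore absorbed by the negative terms of Lemma C.1. The remaining terms satisfy
$$6\varepsilon_{k_*}U_{k_*}\le6\sqrt T,\qquad\sum_k\frac1{2\varepsilon_k}\le2\sqrt T,\qquad\sum_k6\varepsilon_k\le6,$$
$$\sum_k\varepsilon_k\Big(V+d\ln\frac4{\varepsilon_k}\Big)\le\varepsilon\Big(V+d\ln\frac{16}\varepsilon\Big).$$
Adding these bounds and using convexity of the losses proves Lemma 4.3. ∎

## D Incompressible Polytopes (Proof of Theorem 5.1)

### D.1 Lower Bound

The cube in Appendix A gives the term $\sqrt T$. For the other term, take $d$ large; all $o(1)$ terms below are uniform in $m$. Set
$$n=\lfloor d/2\rfloor,\quad n'=d-n,\quad p=8\lfloor n/16\rfloor,\quad N=\Big\lfloor\frac{m-2d}{2p}\Big\rfloor,$$
$$k=\lfloor n/128^2\rfloor,\quad\tau=\lfloor k/16\rfloor,\quad\lambda=4\sqrt{\ln(m/d)},\quad\theta=2^{-40}/\lambda.$$
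We have $m/6\le Np\le m/2$, so $S\le kNp$ when $c_*$ is small. If $q>\tau$, then $d/q=O(1)$ and nothing remains to prove. Otherwise let $T_0=\min\{T,\lfloor\tau/q\rfloor\}$. A *run* will mean the first $T_0$ rounds, which make at most $\tau$ calls.

**Construction.** By Hoeffding's inequality and greedy selection, there are $\sigma_1,\dots,\sigma_N\in\{\pm1\}^{n'}$ with pairwise inner products at most $n'/2$, since $N\le e^{n'/8}$. Let $\Delta_i(z)=1-\langle\sigma_i,z\rangle/n'$. Draw independent standard Gaussian *rows* $a_{ij}\in\mathbb R^n$, for $i\le N$ and $j\le p$. Define
$$\mathcal K(a)=\{(z,x)\in[-1,1]^d:\ |\langle a_{ij},x\rangle|\le\lambda\sqrt n\,\Delta_i(z)\text{ for all }i,j\}.$$
This uses at most $m$ inequalities.

Call $a$ *regular* if all rows have norm at most $2\sqrt n$. By (F4), this has probability $1-o(1)$. For regular $a$ we have $\frac14\mathbb B\subseteq\mathcal K(a)\subseteq\sqrt d\,\mathbb B$.

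Draw $i$ uniformly, and let $g\in\mathbb R^n$ be a standard Gaussian. In every round, use the loss
$$f^{i,g}(z,x)=\Delta_i(z)-\theta\langle g,x\rangle/n.$$
If $\|g\|\le2\sqrt n$, its Lipschitz constant is at most $2/\sqrt d$. So we may take $GR=2$.

**Step 1: a good comparator exists.** We use an argument from [22]. Fix a regular $a$ and an index $i$. Let $E$ be the orthogonal complement of $a_{i1},\dots,a_{ip}$, so $\dim E\ge n/2$. Define
$$D=\{x\in E:\ \|x\|_\infty\le4,\ |\langle a_{i'j},x\rangle|\le2\lambda\sqrt n\text{ for all }i',j\}.$$
For $x\in D$, the point $(\sigma_i,x/4)$ is feasible, because $\Delta_{i'}(\sigma_i)\ge1/2$ for $i'\ne i$. By (F3), the standard Gaussian mass of $D$ within $E$ is at least
$$(1-e^{-8})^n\big(1-(d/m)^8\big)^{m/2}\ge e^{-n/1000}.$$

Let $g_E$ be the projection of $g$ onto $E$. By (F4) and Chebyshev's inequality, with probability $1-o(1)$ we have $\|g\|\le2\sqrt n$, $\|g_E\|\ge0.6\sqrt n$, and $\|x-g_E\|\le0.1\sqrt n$ for some $x\in D$. In that case $\langle g,x\rangle\ge0.3n$, and so
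$$\min_{\mathcal K(a)}f^{i,g}\le-\theta/16.\tag{6}$$

**Step 2: what a successful run produces.** Fix the learner's coins. Call $(i,g)$ *successful* if $\|g\|\le2\sqrt n$ and the run plays a point $(z,x)$ with loss at most $-\theta/32$. Such a point has $\langle g,x\rangle\ge n/32$ and $\Delta_i(z)\le2\theta$. Feasibility then gives
$$|\langle a_{ij},x\rangle|\le2^{-39}\sqrt n\quad\text{for all }j.\tag{7}$$
For any subspace $F$, we have $\langle g,x\rangle\le\sqrt n\,\|g_F\|+2\sqrt n\operatorname{dist}(x,F)$. Consequently,
$$\|g_F\|\le\sqrt n/64\quad\Longrightarrow\quad\operatorname{dist}(x,F)\ge\sqrt n/128.\tag{8}$$
For fixed $F$ of dimension at most $k$, the premise fails with probability at most $e^{-k/2}$, by (F4).

Call $a$ *easy* if it is regular and there is a set $I$ of at least $N/2$ indices, each successful with probability at least $1/2$ over $g$. We show that easy arrays are rare.

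**Step 3: a small set of rows supports many runs.** Fix an easy $a$. For a set $J$ of row indices, let $\mu_i(J)$ be the probability that $(i,g)$ is successful and its run receives no row outside $J$.

Choose $J$ uniformly among the sets of size $Np/8$. Given one vector $g_i$ for each $i\in I$, the corresponding runs receive at most $\tau|I|\le Np/16$ rows in total. The set $J$ contains all of them with probability at least $16^{-\tau|I|}$. Averaging over independent $g_i$ yields
$$\mathbb E_J\prod_{i\in I}\mu_i(J)\ge2^{-(4\tau+1)|I|}.$$
Some $J$ attains at least this value. Since each $\mu_i(J)\le1$, there is then a set $B\subseteq I$ with
$$|B|\ge N/4,\qquad\mu_i(J)\ge2^{-8\tau-2}\quad\text{for all }i\in B.\tag{9}$$

**Step 4: those runs predict too much about the other rows.** Now fix any advice string $\omega$, any $J$ of size $Np/8$, and any $B$ of size at least $N/4$. Draw independent standard Gaussians $g_{ih}$ for $i\in B$ and $h\le k$.

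Simulate the run on $(i,g_{ih})$ with advice $\omega$, after deleting all rows outside $J$. Let $x_{ih}$ be the $x$-part of the first played point with loss at most $-\theta/32$. If there is none, or if $\|g_{ih}\|>2\sqrt n$, let $x_{ih}=0$. These vectors depend on $a$ only through the rows in $J$.

Let $Y_{\omega,J,B}(a)$ be the probability, over the $g_{ih}$, that every $x_{ih}$ satisfies both (7) and
$$\operatorname{dist}\big(x_{ih},\operatorname{span}(x_{i1},\dots,x_{i,h-1})\big)\ge\sqrt n/128.\tag{10}$$

To bound its mean, condition on the $g_{ih}$ and on the rows in $J$, and suppose (10) holds throughout. At least $Np/4-Np/8=Np/8$ rows $a_{ij}$ have $i\in B$ and $(i,j)\notin J$. These rows are still independent standard Gaussians.

For such a row, condition also on its inner products with $x_{i1},\dots,x_{i,h-1}$. Then $\langle a_{ij},x_{ih}\rangle$ is Gaussian with standard deviation at least $\sqrt n/128$. It satisfies the bound in (7) with probability at most $2^{-38}\cdot128/\sqrt{2\pi}\le2^{-32}$. Multiplying over rows and over $h$ gives
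$$\mathbb E_aY_{\omega,J,B}(a)\le2^{-4kNp}.\tag{11}$$

On the other hand, suppose $a$ is easy. Take its true advice $\omega$ and the sets $J,B$ from (9). Reveal the $g_{ih}$ one at a time. By the replay property, (7) and (8), each new vector satisfies both requirements with conditional probability at least
$$2^{-8\tau-2}-e^{-k/2}\ge2^{-8\tau-3}.$$
Hence $Y_{\omega,J,B}(a)\ge2^{-(8\tau+3)kN}\ge2^{-kNp}$.

There are at most $2^{S+Np+N}\le2^{2kNp}$ triples $(\omega,J,B)$. Markov's inequality, (11) and a union bound give
$$\Pr[a\text{ is easy}]\le2^{2kNp}\cdot2^{kNp}\cdot2^{-4kNp}=o(1).$$

**Step 5: conclusion.** If $a$ is regular and not easy, then $(i,g)$ is unsuccessful with probability at least $1/4$. Combine this with Step 1 and average over the coins. We obtain a fixed valid instance $(a,i,g)$ satisfying (6) on which the learner is unsuccessful with probability at least $1/5$.

An unsuccessful run has regret at least $\theta/32$ in each of its $T_0$ rounds, and every round has nonnegative regret. The expected regret is therefore at least $\theta T_0/160$, which proves Part 1. ∎

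### D.2 Upper Bound

Write each facet as $\langle a,w\rangle\le b$, with $\|a\|=1$ and $|b|\le R$. Using $O(d\log(d\kappa T))$ bits per facet, store $(\tilde a,\tilde b)$ such that
$$0\le(\langle\tilde a,w\rangle-\tilde b)-(\langle a,w\rangle-b)\le r/T\qquad\text{for all }w\in R\mathbb B.$$
Within $R\mathbb B$, the stored inequalities define a subset of $\mathcal K$. This subset contains $(1-1/T)u+c_0/T$ for every $u\in\mathcal K$. Projected OGD on it makes no oracle calls and has regret at most $2GR\sqrt T+2GR$. ∎
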